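# A Countdown Potential for DIFF2: A Short Proof of the Utility Bound for Private Nonconvex Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit differentially private optimization of smooth nonconvex objectives. Murata and Suzuki (2023) proved that their algorithm DIFF2-GD reaches an expected squared gradient norm of $\widetilde O(d^{2/3}/(n\varepsilon_{\rm DP})^{4/3})$ with $n$ samples in dimension $d$. Their proof, like the related analyses of periodically restarted estimators, bounds the error accumulated since the last restart and then absorbs a double sum. We show that both steps can be omitted. If the squared error is weighted by the number of rounds left before the next restart, a single one-round inequality telescopes to the result. We recover the full theorem, for the same algorithm and noise levels, with explicit constants and one term fewer. A direct proof of privacy makes the paper self-contained.

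## 1. Introduction

Gradients exchanged in distributed learning can expose the records that produced them. Differential privacy (DP; Dwork et al., 2006) limits this exposure, usually by adding Gaussian noise to each gradient. The optimization accuracy that remains attainable is called the *utility*.

For smooth nonconvex objectives, noisy gradient descent has utility $\widetilde O(\sqrt d/(n\varepsilon_{\rm DP}))$ in squared gradient norm (Zhang et al., 2017; Wang et al., 2017). DIFF2-GD perturbs differences of consecutive gradients instead, and restarts from a perturbed gradient every $T$ rounds. The main theorem of Murata and Suzuki (2023, Theorem 4.3) says that this improves the utility to $\widetilde O(d^{2/3}/(n\varepsilon_{\rm DP})^{4/3})$.

The difficulty is a feedback loop. The error of the gradient estimator depends on all steps taken since the last restart, and those steps depend on the error. The existing proof expresses the error through this whole history, sums over the rounds, and compares the resulting double sum with a negative term saved from a descent lemma. We close the loop within one round.

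### Main contributions

**Proof Features.** Let $e_r$ be the error of the estimator at $x_r$, let $\eta$ be the step size, and let $t$ be the time of the next restart. We show that

$$\Phi_r=\frac2\eta\big(f(x_r)-f(x_*)\big)+(t-r)\|e_r\|^2$$

decreases in conditional mean by at least $\|\nabla f(x_r)\|^2$ per round. The verification amounts to expanding one square. We never bound the accumulated error or the expected step length.

**Theoretical Features.** The outcome is an explicit three-term bound, and the theorem follows by choosing one integer in it. The rate is the known one. The contribution is the proof, which Table 1 compares with the closest earlier ones.

| Step in the utility proof | Arora et al. (2023) | Murata and Suzuki (2023) | This paper |
|---|---|---|---|
| Bound the error by the history of steps | needed | needed | not needed |
| Rearrange and absorb a double sum | needed | needed | not needed |
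| Convert a bound on the estimator into one on the gradient | needed | not needed | not needed |

*Table 1. Analyses of private gradient differences with a constant step size and periodic restarts.*

### Related work

**Private Nonconvex Optimization.** Arora et al. (2023; preprint 2022) obtained the corresponding rate for the expected gradient norm with Private SpiderBoost, which is essentially a single-machine minibatch version of DIFF2-GD. Tran and Cutkosky (2022) and Wang et al. (2019a, revised in 2023) obtained comparable rates with momentum methods. Lowy et al. (2024) improved the rate in some regimes by warm-starting Private SpiderBoost, whose guarantee they use as a black box.

**Recursive Gradient Estimators.** The estimator originates in SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). The route through the accumulated error is taken for SpiderBoost (Wang et al., 2019b), for nonconvex SARAH (Nguyen et al., 2019), and for private federated learning (Lowy et al., 2023). The principle that descent pays for the variance of the differences comes from this line of work. Our step size condition has the same form as that in Lemma 1 of Nguyen et al. (2019). A recent short exposition of SPIDER (Lodhi, 2026) also bounds the accumulated error. It treats normalized steps and the unsquared norm.

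**Potential Functions.** STORM (Cutkosky and Orabona, 2019) and PAGE (Li et al., 2021; Li, 2021) are analyzed by adding a multiple of the squared error to the objective. The PAGE proof is the closest to ours. It relies on random restarts to contract the error in every round, and DIFF2-GD has no such contraction between restarts. Weights that vanish at the end of an epoch appear in the analysis of SVRG by Reddi et al. (2016), where they solve a backward recursion and multiply the squared distance to a snapshot. Our potential combines these two ideas, with a linearly decreasing weight taking the place of the contraction.

**Privacy Accounting.** Our privacy proof is the standard moment calculation (Abadi et al., 2016; Bun and Steinke, 2016; Mironov, 2017), applied once to the whole transcript. We claim no novelty for it.

## 2. Problem Setting and Assumptions

The setting is that of Murata and Suzuki (2023).

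**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{clip}(q,c)$ for the projection of $q$ onto the centered ball of radius $c\ge0$. The symbols $\widetilde O$ and $\widetilde\Theta$ suppress polylogarithmic factors in $1/\delta_{\rm DP}$.

### 2.1 Problem Setting

Client $p\in\{1,\dots,P\}$ holds a dataset $D_p$ of $n_p$ records. Put $N:=P\min_p n_p$. The objective is

$$f(x):=\frac1P\sum_{p=1}^P\frac1{n_p}\sum_{z\in D_p}\ell(x,z),\qquad x\in\mathbb R^d.$$

**Threat Model.** The server is trusted. Two inputs $\mathcal D,\mathcal D'$ are *adjacent at $p$* if they differ by the replacement of one record of $D_p$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP with respect to $D_p$ if

$$\mathbb P(\mathcal M(\mathcal D)\in S)\le e^{\varepsilon}\,\mathbb P(\mathcal M(\mathcal D')\in S)+\delta$$

for all such pairs and all measurable $S$. We require this for every $p$, at given levels $\varepsilon_{\rm DP}>0$ and $\delta_{\rm DP}\in(0,1)$. The sizes $n_p$, the initial point and the parameters of the algorithm are public.

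**Theoretical Performance Measure.** The utility of an output $x^{\rm out}$ is $\mathbb E\|\nabla f(x^{\rm out})\|^2$.

### 2.2 Theoretical Assumptions

**Assumption 2.1 (Smoothness).** For each record $z$, the map $\nabla\ell(\cdot,z)$ is $L$-Lipschitz.

**Assumption 2.2 (Global optimum).** The function $f$ attains its minimum at some $x_*$.

**Assumption 2.3 (Bounded gradients).** For each record $z$ and all $x$, $\|\nabla\ell(x,z)\|\le G$.

By Assumption 2.1, $\nabla f$ is $L$-Lipschitz. Integrating along a segment gives

$$f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{1}$$

## 3. Review of the Framework: DIFF2

**High-level Idea.** One record contributes at most $G$ in norm to a sum of gradients, but at most $L\|x_r-x_{r-1}\|$ to a sum of gradient differences. Differences along short steps therefore need little noise. Restarts discard the noise that builds up when the differences are added together.

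**Concrete Algorithm: DIFF2-GD.** We number the rounds from zero, so our $v_r$ is the $\widetilde v_{r+1}$ of Murata and Suzuki. Let $Z_0,\dots,Z_{R-1}$ be independent $\mathcal N(0,I_d)$ vectors.

> **Algorithm 1.** DIFF2-GD$(x_0,\sigma_1,\sigma_2,C_1,C_2,T,R,\eta)$
>
> For $r=0,\dots,R-1$:
>
> 1. If $T$ divides $r$ (a *restart*), set
> $$q_r(z)=\nabla\ell(x_r,z),\quad c_r=C_1,\quad \nu_r=\sigma_1,\quad w_r=0.$$
> Otherwise set
> $$q_r(z)=\nabla\ell(x_r,z)-\nabla\ell(x_{r-1},z),\quad c_r=C_2\|x_r-x_{r-1}\|,\quad \nu_r=\sigma_2,\quad w_r=v_{r-1}.$$
> 2. The clients send their clipped means, and the server forms
> $$Q_r=\frac1P\sum_{p=1}^P\frac1{n_p}\sum_{z\in D_p}\mathrm{clip}(q_r(z),c_r).$$
> 3. The server sets $v_r=w_r+Q_r+\nu_rc_rZ_r$ and broadcasts $x_{r+1}=x_r-\eta v_r$.
>
> Return $x^{\rm out}=x_{\hat r}$, where $\hat r$ is independent and uniform on $\{0,\dots,R-1\}$.

An *epoch* is a block of rounds $\{s,\dots,t-1\}$, where $s$ is a restart and $t=\min\{s+T,R\}$. There are $\lceil R/T\rceil$ epochs.

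## 4. Differential Privacy Analysis and Utility Analysis

We state the privacy guarantee first and the utility bound second. They are proved in Appendices A and B, respectively.

### 4.1 DP Guarantee Analysis of DIFF2-GD

The following is Proposition 4.1 of Murata and Suzuki (2023). It fixes the noise levels.

**Proposition 4.1 (Noise Level for DP).** *Suppose that all $\nu_r$ are positive, and let*

$$\rho_p:=\frac{2}{n_p^2P^2}\sum_{r=0}^{R-1}\frac1{\nu_r^{2}}.$$

*For every $\alpha>1$, the joint release of all $x_r$, all $v_r$ and $x^{\rm out}$ is $\big(\alpha\rho_p+\frac{\log(1/\delta_{\rm DP})}{\alpha-1},\,\delta_{\rm DP}\big)$-DP with respect to $D_p$. In particular, it is $(\varepsilon_{\rm DP},\delta_{\rm DP})$-DP for every client if $u>1$ and*

$$\alpha=1+\Big\lceil\frac{2\log(1/\delta_{\rm DP})}{\varepsilon_{\rm DP}}\Big\rceil,\qquad
\sigma_1^2=\frac{4u\alpha\lceil R/T\rceil}{N^2\varepsilon_{\rm DP}},\qquad
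\sigma_2^2=\frac{4u}{u-1}\cdot\frac{\alpha(R-\lceil R/T\rceil)}{N^2\varepsilon_{\rm DP}}.\tag{2}$$

The utility analysis uses these values through the inequalities

$$d\sigma_1^2\le\kappa^2\lceil R/T\rceil,\qquad d\sigma_2^2\le\kappa^2R,\qquad\text{where }\ \kappa^2:=\max\Big\{u,\frac u{u-1}\Big\}\frac{4\alpha d}{N^2\varepsilon_{\rm DP}}.\tag{3}$$

*Remark 4.2.* In order notation, $u$ is a constant and $\alpha=\widetilde\Theta(1/\varepsilon_{\rm DP})$, as holds when $\varepsilon_{\rm DP}=O(\log(1/\delta_{\rm DP}))$. The $\widetilde\Theta$ expressions in the original proposition rest on the same convention. Thus $\kappa=\widetilde\Theta(\sqrt d/(N\varepsilon_{\rm DP}))$. Our explicit inequalities hold for every $\varepsilon_{\rm DP}>0$.

### 4.2 Utility Analysis of DIFF2-GD

An error present in round $r$ stays in the estimator for the remaining $t-r$ rounds of the epoch. The potential $\Phi_r$ charges for all of these rounds in advance. In each round the weight drops by one, which releases the $\|e_r\|^2$ needed to pay for an inexact step. The charge for the fresh noise is a multiple of $\|v_r\|^2$, and the same step pays for it. Only the restart noise remains in the final bound.

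**Theorem 4.3 (Utility Bound).** *Let Assumptions 2.1–2.3 hold, and let $C_1\ge G$, $C_2\ge L$ and $f(x_0)-f(x_*)\le\Delta$. Given positive integers $R$ and $m$, run DIFF2-GD with the noise levels (2) and*

$$T=\lceil R/m\rceil,\qquad \eta=\frac1{L+C_2\sigma_2\sqrt{d(T-1)}}.$$

*Then*

$$\mathbb E\|\nabla f(x^{\rm out})\|^2\le\frac{2L\Delta}{R}+\frac{2\Delta C_2\kappa}{\sqrt m}+C_1^2\kappa^2m.\tag{4}$$

*Suppose further that $C_1=\Theta(G)$, $C_2=\Theta(L)$, $\Delta=O(1)$ and $N=\Omega(G^2\sqrt d/(L\varepsilon_{\rm DP}))$. Take $m=\lceil1/\tau\rceil$, where $\tau:=(G^2\sqrt d/(LN\varepsilon_{\rm DP}))^{2/3}$. Then*

$$T=\Theta(\max\{1,\tau R\}),\qquad \eta=\Theta\Big(\min\Big\{\frac1L,\frac1{\sqrt TL\sigma_2\sqrt d}\Big\}\Big),$$

*and*

$$\mathbb E\|\nabla f(x^{\rm out})\|^2\le\frac{2L\Delta}R+\frac{\varepsilon_{\rm opt}}2,\qquad \varepsilon_{\rm opt}=\widetilde\Theta\Big(\frac{(LGd)^{2/3}}{(N\varepsilon_{\rm DP})^{4/3}}\Big),\tag{5}$$

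*where $\varepsilon_{\rm opt}$ does not depend on $R$. In particular, every $R\ge4L\Delta/\varepsilon_{\rm opt}$ gives utility at most $\varepsilon_{\rm opt}$.*

*Remark 4.4 (Comparison with the original statement).* Under the same hypotheses and with the same orders of $\eta$ and $T$, Murata and Suzuki prove the bound

$$O\Big(\frac LR\Big)+\widetilde O\Big(\frac{L\sqrt d}{N\varepsilon_{\rm DP}\sqrt R}+\varepsilon_{\rm opt}\Big).$$

They reach utility $\varepsilon_{\rm opt}$ with $R=\Theta(1+L/\varepsilon_{\rm opt})+\widetilde\Theta(L^2d/(N\varepsilon_{\rm DP}\varepsilon_{\rm opt})^2)$. Both statements follow from (5), which needs neither the $R^{-1/2}$ term nor the second summand of $R$. Those terms come from rounding $T$ up to one. Our step size involves $T-1$, so rounding costs nothing.

## 5. Conclusion and Future Work

The utility bound of DIFF2-GD follows from a one-round inequality for a potential that counts down to the next restart. No estimate of the accumulated error is required. We have not treated the secondary result of Murata and Suzuki on the BVR-L-SGD subroutine. Its local steps add errors that are not conditionally centered, and it would be interesting to find an equally simple potential for that case.

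## A. Differential Privacy Analysis of DIFF2-GD

### Proof of Proposition 4.1

Put $\mu_r=Q_r/(\nu_rc_r)$ if $c_r>0$. If $c_r=0$, then $Q_r=0$ and we put $\mu_r=0$. Let $y_r:=\mu_r+Z_r$. In both cases $v_r=w_r+\nu_rc_ry_r$, so the iterates and estimators are functions of $y=(y_0,\dots,y_{R-1})$ that do not involve the data. The index $\hat r$ is independent of $y$ and of the data. It therefore suffices to prove privacy of $y$.

Let $\mathcal D,\mathcal D'$ be adjacent at $p$. Given $y_0,\dots,y_{r-1}$, the radius $c_r$ is the same under both inputs, and $y_r$ is Gaussian with identity covariance. Let $h_r$ be its conditional mean under $\mathcal D$ minus that under $\mathcal D'$. Only one clipped vector changes, so $\|h_r\|\le2/(n_pP\nu_r)$.

Under $\mathcal D$, the logarithm of the ratio of the two densities of $y$ is

$$\Lambda=\sum_r\frac{\|Z_r+h_r\|^2-\|Z_r\|^2}{2}=\sum_r\Big(\langle h_r,Z_r\rangle+\frac{\|h_r\|^2}2\Big).$$

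For a fixed vector $h$ and $Z\sim\mathcal N(0,I_d)$,

$$\mathbb E\,e^{(\alpha-1)(\langle h,Z\rangle+\|h\|^2/2)}=e^{\alpha(\alpha-1)\|h\|^2/2}.$$

Integrate out $Z_{R-1},\dots,Z_0$ in this order, using the bound on $\|h_r\|$ each time. This gives $\mathbb E\,e^{(\alpha-1)\Lambda}\le e^{\alpha(\alpha-1)\rho_p}$. For $\varepsilon:=\alpha\rho_p+\log(1/\delta_{\rm DP})/(\alpha-1)$, Markov's inequality yields $\mathbb P_{\mathcal D}(\Lambda>\varepsilon)\le\delta_{\rm DP}$. Hence

$$\mathbb P_{\mathcal D}(y\in S)\le\mathbb P_{\mathcal D}(y\in S,\ \Lambda\le\varepsilon)+\delta_{\rm DP}\le e^{\varepsilon}\,\mathbb P_{\mathcal D'}(y\in S)+\delta_{\rm DP}.$$

Under (2), all $\nu_r$ are positive, because $\sigma_2=0$ only if every round is a restart. The restarts contribute at most $\frac1u\cdot\frac{\varepsilon_{\rm DP}}2$ to $\alpha\rho_p$, and the other rounds at most $\frac{u-1}u\cdot\frac{\varepsilon_{\rm DP}}2$. Also $\log(1/\delta_{\rm DP})/(\alpha-1)\le\varepsilon_{\rm DP}/2$. Thus $\varepsilon\le\varepsilon_{\rm DP}$. ∎

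## B. Utility Analysis of DIFF2-GD

Write $g_r:=\nabla f(x_r)$, $e_r:=v_r-g_r$ and $\beta:=d\sigma_2^2C_2^2\eta^2$. Let $\mathbb E_r$ denote expectation given $Z_0,\dots,Z_r$. These vectors determine $v_r$ and $x_{r+1}$.

**Lemma B.1 (Countdown Lemma).** *Let Assumptions 2.1–2.3 hold, with $C_1\ge G$, $C_2\ge L$ and*

$$L\eta+(T-1)\beta\le1.\tag{6}$$

*For an epoch $\{s,\dots,t-1\}$, define*

$$\Phi_r:=\frac2\eta\big(f(x_r)-f(x_*)\big)+(t-r)\|e_r\|^2\qquad(s\le r\le t),$$

*where the second term is zero at $r=t$. Then $\mathbb E_r\Phi_{r+1}\le\Phi_r-\|g_r\|^2$ for $s\le r<t$.*

*Proof.* Since $C_1\ge G$ and $C_2\ge L$, clipping changes no vector. Therefore

$$e_s=\sigma_1C_1Z_s,\qquad e_{r+1}=e_r+\sigma_2C_2\eta\|v_r\|\,Z_{r+1}\quad(s\le r<t-1).\tag{7}$$

For $r<t-1$ this gives $\mathbb E_r\|e_{r+1}\|^2=\|e_r\|^2+\beta\|v_r\|^2$. So the second term of $\Phi$ changes in conditional mean by

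$$(t-r-1)\beta\|v_r\|^2-\|e_r\|^2.$$

The same formula holds for $r=t-1$, when that term falls from $\|e_r\|^2$ to zero. By (1), the first term of $\Phi$ changes by at most $L\eta\|v_r\|^2-2\langle g_r,v_r\rangle$. Adding the two changes and using (6), we get

$$\mathbb E_r\Phi_{r+1}-\Phi_r\le\|v_r\|^2-2\langle g_r,v_r\rangle-\|v_r-g_r\|^2=-\|g_r\|^2.\qquad∎$$

### Proof of Theorem 4.3

Let $B:=C_2\sigma_2\sqrt{d(T-1)}$, so that $\eta=1/(L+B)$. Condition (6) holds because $L\eta+(B\eta)^2\le L\eta+B\eta=1$.

Telescoping Lemma B.1 over one epoch and using $e_s=\sigma_1C_1Z_s$ gives

$$\sum_{r=s}^{t-1}\mathbb E\|g_r\|^2\le\mathbb E\Phi_s-\mathbb E\Phi_t=\frac2\eta\,\mathbb E[f(x_s)-f(x_t)]+(t-s)\,d\sigma_1^2C_1^2.$$

These expectations are finite by induction on the epochs, since $0\le\mathbb E\Phi_t\le\mathbb E\Phi_s$. Adding the epochs and dividing by $R$ yields

$$\mathbb E\|\nabla f(x^{\rm out})\|^2\le\frac{2\Delta(L+B)}R+d\sigma_1^2C_1^2.$$

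The choice $T=\lceil R/m\rceil$ gives $T-1\le R/m$ and $\lceil R/T\rceil\le m$. By (3), $B\le C_2\kappa R/\sqrt m$ and $d\sigma_1^2\le\kappa^2m$. This proves (4).

For the second part, the hypothesis on $N$ says that $\tau=O(1)$. Hence $m=\Theta(1/\tau)$ and $T=\Theta(\max\{1,\tau R\})$. The step size has the stated order, because $T-1\ge T/2$ when $T\ge2$, while $T=1$ gives $\sigma_2=0$ and $\eta=1/L$.

Let $\varepsilon_{\rm opt}$ be twice the sum of the last two terms of (4). With $\gamma:=\sqrt d/(N\varepsilon_{\rm DP})$ we have $\kappa=\widetilde\Theta(\gamma)$ and $\tau=(G^2\gamma/L)^{2/3}$. The two terms are therefore $\widetilde O(L\gamma\sqrt\tau)$ and $\widetilde\Theta(G^2\gamma^2/\tau)$, and

$$L\gamma\sqrt\tau=\frac{G^2\gamma^2}{\tau}=\frac{(LGd)^{2/3}}{(N\varepsilon_{\rm DP})^{4/3}}.$$

This proves (5). Finally, $R\ge4L\Delta/\varepsilon_{\rm opt}$ makes the first term of (5) at most $\varepsilon_{\rm opt}/2$. ∎
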